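# White Noise Equivalence and Identification in Analytic Likelihood Models for Clustered/Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In many models for clustered data, one unknown function $\theta$ of a $d$-dimensional covariate enters the likelihood of each cluster $m$ times. We ask whether such a model can be reduced, without loss, to the recovery of a signal from Gaussian noise. Throughout, $m$ is fixed, $\theta$ ranges over a Hölder ball of smoothness $s$, the loglikelihood is analytic with an envelope having all moments, and the design density is known and bounded away from zero and infinity. We prove that every such model that involves $\theta$ is asymptotically equivalent, in Le Cam's sense, to observing its root density in white noise if and only if $s>d/2$. The threshold does not depend on $m$, and neither identifiability nor nonsingular information is required.

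We then determine what is identified when $\theta$ is real-valued, bounded away from the constants, and the only unknown. Suppose each value of $\theta$ would be identified, with positive information, if the other values in its cluster were known. Then either the information operator is invertible, or the likelihood depends only on differences of a monotone transform of $\theta$, in which case exactly one dimension is lost. In both cases the minimax $L^2$ rate, up to observational equivalence, is $n^{-s/(2s+d)}$. When $s>d/2$, all but a vanishing fraction of the clusters can be exchanged for one linear white noise observation on the $d$-dimensional cube.

**Keywords:** Asymptotic equivalence, Clustered data, Histospline, Identification, Information operator, Le Cam distance, Longitudinal data, Minimax rate.

**Short Title:** White Noise Equivalence for Clustered Data

## 1 INTRODUCTION

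For independent data, the link between nonparametric regression and Gaussian white noise is well understood. Brown and Low (1996) and Brown et al. (2002) showed that with Normal errors the two experiments are asymptotically equivalent, so that optimal risks agree in the limit for all bounded losses. Reiß (2008) treated $d$-dimensional covariates with smoothness $s>d/2$. Grama and Nussbaum (1998, 2002) treated non-Normal likelihoods with a one-dimensional covariate, a scalar parameter and positive Fisher information. For densities see Nussbaum (1996) and Ray and Schmidt-Hieber (2018), and for additive regression with Normal errors see Jirak, Meister and Rohde (preprint).

Clustered data have a different structure. The simplest model is

$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,\tag{1.1}$$

with errors dependent within clusters. Two relatives are the partially linear model and a model from finance:

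$$Y_{ij}=\beta^{\rm T}Z_{ij}+\theta(X_{ij})+\epsilon_{ij},\tag{1.2}$$

$$Y_i=\sum_{j=1}^m\beta^{j-1}\theta(X_{ij})+\epsilon_i.\tag{1.3}$$

Carroll, Hall, Apanasovich and Lin (2004) placed all three in a single framework, in which the response of a cluster has conditional density

$$p\{y\mid z,\theta(x_1),\ldots,\theta(x_m),\alpha\}.\tag{1.4}$$

They proposed to fit a histospline and then treat its heights as input to an ordinary smoother. For (1.1) they proved that this recovers the variance of Wang (2003). Lin and Carroll (2006) later developed kernel and profile methods for (1.4).

Two questions lie behind this work. The first is whether (1.4) really is a standard Gaussian problem, for all inferential purposes rather than for one estimator. Regarding it as a regression on $(x_1,\ldots,x_m)$ suggests the requirement $s>md/2$. The localization used by Nussbaum and by Grama and Nussbaum, which cuts the domain of $\theta$ into independent pieces, is unavailable because each cluster connects distant pieces.

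The second question is what (1.4) identifies. Its asymptotic theory passes through an integral equation, such as (4.1) of Carroll et al. (2004), whose unique solvability has to be assumed or checked model by model. General results on nonparametric local identification likewise start from a rank condition (Chen et al., 2014).

We answer both questions for analytic likelihoods with a moment envelope, and a known design density bounded above and below. Theorem 4.1 gives white noise equivalence exactly when $s>d/2$, whatever the value of $m$. It allows vector-valued $\theta$, unknown $\alpha$, singular information and failure of identifiability.

Theorem 4.2 concerns a scalar, nonconstant $\theta$ with $\alpha$ known. It assumes only that one argument of the likelihood at a time is regularly identified. The rank condition then holds automatically, except in models of differences, where it fails by one dimension. In the same setting, Theorems 4.3 and 4.4 give the minimax rate and, for $s>d/2$, the reduction to a linear problem on $[0,1]^d$.

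Several ingredients of the proofs have precedents. Localization by splitting the sample is from Nussbaum (1996). Replacing a random Gram matrix by its mean is used for Gaussian regression by Reiß (2008) and Meister (2011), and is combined with Brownian embedding in the central limit theorems of Eldan, Mikulincer and Zhai (2020). Our necessity proof adapts Brown and Zhang (1998). Sparse grids are due to Smolyak (1963), and ideals of analytic functions are a familiar tool for singular models (Watanabe, 2009). The fixed-point argument behind Theorem 4.2 is related to the classification of measurement scales (Alper, 1987).

Section 2 sets up the experiments and an estimator, and Section 3 gives examples. The theorems and their conditions are in Section 4, followed by remarks in Section 5. All proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 The General Model and Its Gaussian Counterpart

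Let $\mathcal E_n$ be the experiment of observing $n$ independent copies of $(X,Z,Y)$, where $X=(X_1,\ldots,X_m)$ and $X_j\in[0,1]^d$. The pair $(X,Z)$ has density $f$ with respect to the product of Lebesgue measure and a probability measure $\nu$. Given $(X,Z)$, the response has density (1.4).

The parameter is $\vartheta=(\theta,\alpha)$. It ranges over the set $\Theta$ on which $\alpha\in[-1,1]^k$ and $\theta:[0,1]^d\to[-1,1]^q$ has Hölder norm of order $s$ at most $R>0$. For integer $s$, this norm bounds the Lipschitz constants of the derivatives of order $s-1$. Either of $Z$ and $\alpha$ may be absent.

Write $\omega=(y,z)$, $u=(u_1,\ldots,u_m,\alpha)$ and $u_\vartheta(x)=(\theta(x_1),\ldots,\theta(x_m),\alpha)$. Let $P_u$ be the law of $\omega$ when $Z\sim\nu$ and $Y$ has conditional density $p(\cdot\mid Z,u)$. Put $\mu=P_0$ and $\ell(\omega,u)=\log(dP_u/d\mu)$. With respect to $dx\,d\mu$, one cluster has density

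$$p_\vartheta(x,\omega)=f(x,z)\exp[\ell\{\omega,u_\vartheta(x)\}].$$

The Gaussian experiment $\mathcal G_n$ consists of observing

$$W=2p_\vartheta^{1/2}+n^{-1/2}B,\tag{2.1}$$

where $B$ is standard white noise on $L^2(dx\,d\mu)$. Le Cam's distance $\Delta$ is the smallest total variation error, uniform in the parameter, with which each of two experiments can be simulated from the other. We write $H$ for Hellinger distance, the $L^2$ distance between root densities.

The information operator $\mathcal I_\vartheta$ acts on $L^2([0,1]^d;\mathbb R^q)\times\mathbb R^k$ and is defined by

$$\langle(\delta,a),\mathcal I_\vartheta(\delta,a)\rangle=E_\vartheta\Big\{\sum_{j=1}^m\delta(X_j)^{\rm T}\partial_{u_j}\ell+a^{\rm T}\partial_\alpha\ell\Big\}^2.\tag{2.2}$$

### 2.2 A Histospline Estimator

Our estimator bins both the covariates and the response. Lemma A.1 shows that there are finitely many events $A_1,\ldots,A_N$ for which

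$$\pi(u)=\big(P_u(A_1),\ldots,P_u(A_N)\big)$$

satisfies $|\pi(u)-\pi(u')|\asymp H(P_u,P_{u'})$. We estimate the function $G_\vartheta=\pi\circ u_\vartheta$, which is identified even when $\vartheta$ is not.

Let $Q_l$ be the $L^2([0,1]^d)$ projection onto piecewise polynomials of degree less than $s$ on dyadic bins of side $2^{-l}$. Put $D_0=Q_0$ and $D_l=Q_l-Q_{l-1}$. For $\mathbf l=(l_1,\ldots,l_m)$, let $D_{\mathbf l}=D_{l_1}\otimes\cdots\otimes D_{l_m}$ and $|\mathbf l|=\sum l_j$, and define $Q_{\mathbf l}$ similarly. These operators act on measures through their kernels. With $2^L\asymp n^{1/(2s+d)}$, set

$$\widehat G_r=\sum_{|\mathbf l|\le L}D_{\mathbf l}\Big\{\frac1n\sum_{i=1}^n\frac{I(\omega_i\in A_r)}{f(X_i,Z_i)}\,\delta_{X_i}\Big\},\qquad 1\le r\le N,\tag{2.3}$$

where $\delta_{X_i}$ is a point mass at the covariate vector of cluster $i$. Let $\widehat\vartheta$ minimize $\|\widehat G-G_\vartheta\|_\infty$ over a finite $n^{-1}$-net of the parameter set in the supremum norm. Its accuracy will be measured by

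$$\varepsilon_n=n^{-s/(2s+d)}(\log n)^{m+1}.$$

## 3 EXAMPLES

**The model at (1.1).** Let the error vector have a known, nonsingular multivariate Normal or $t$ distribution, with Fisher information matrix $(\iota_{jj'})$ for location. Let $f_j$ and $f_{jj'}$ be the densities of $X_j$ and $(X_j,X_{j'})$. Then

$$\mathcal I\delta(x)=\delta(x)\sum_j\iota_{jj}f_j(x)+\sum_{j\ne j'}\iota_{jj'}\int f_{jj'}(x,t)\,\delta(t)\,dt.$$

For Normal errors this is the operator that governs the histospline bias in Carroll et al. (2004). By Theorem 4.4(b), it determines the entire experiment when $s>d/2$. In particular, $t$ errors are equivalent to Normal errors with covariance matrix $(\iota_{jj'})^{-1}$. Theorem 4.4(b) also covers (1.2), provided $Z$ is bounded and $(b^{\rm T}Z_1,\ldots,b^{\rm T}Z_m)$ is nonconstant for every $b\neq0$.

**The model at (1.3).** With Normal errors, Theorem 4.1 holds on all of $\Theta$. This includes $\theta\equiv0$, where $\beta$ is not identified. For known $\beta$, Theorem 4.2 applies, and the model is one of differences exactly when $\sum_j\beta^{j-1}=0$.

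**Discrete responses.** If $\omega$ takes finitely many values, with positive analytic probabilities, then Theorem 4.1 applies. This covers many models for correlated binary outcomes, as well as conditional logistic regression in matched sets. Taking $q=m$ and using only the $j$th coordinate of $\theta$ at $X_j$ gives additive logistic regression with dependent covariates.

**A product model.** The Normal model $Y=\theta(X_1)\theta(X_2)+\epsilon$ satisfies the conditions of Theorem 4.2. Its information operator is invertible at every nonconstant $\theta$, although $\theta$ and $-\theta$ give the same law. The operator vanishes at $\theta\equiv0$, so constants must be excluded from that theorem.

## 4 THEORETICAL PROPERTIES

Conditions (4.3)–(4.6) are stated in Section 4.4.

### 4.1 Equivalence to White Noise

**Theorem 4.1.** *Assume the design condition (4.3) and the analyticity condition (4.4).*

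*(a) If $s>d/2$, then $\Delta(\mathcal E_n,\mathcal G_n)=O(n^{-c})$ for some $c>0$.*

*(b) If $0<s\le d/2$ and $P_u$ depends on $(u_1,\ldots,u_m)$, then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0$.*

The equivalence in (a) is global on $\Theta$, and the design density need not be continuous.

### 4.2 Identification and Rates

Now let $q=1$ and $k=0$. Let $J$ be the interval in (4.4), which contains $[-1,1]$ in its interior. Write $[\theta]$ for the set of continuous functions from $[0,1]^d$ to $J$ that give the same law as $\theta$, and put

$$d_p(\theta',\theta)=\inf_{\theta''\in[\theta]}\|\theta'-\theta''\|_p,\qquad p\in\{2,\infty\}.$$

Let $\Theta_0=\{\theta\in\Theta:\max\theta-\min\theta\ge c_0\}$. Here $c_0>0$ is small enough that some function satisfies all the inequalities defining $\Theta_0$ strictly.

**Theorem 4.2.** *Assume (4.3), (4.4) and the one-argument condition (4.5).*

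*(a) Let $\theta:[0,1]^d\to J$ be continuous and nonconstant. Every member of $[\theta]$ is an analytic, strictly monotone transform of $\theta$. At most two members of $[\theta]$ take a given value at a given point.*

*(b) Exactly one of the following holds.*

- *(I) The operators $\mathcal I_\theta$, $\theta\in\Theta_0$, have uniformly bounded inverses, and each set $[\theta]\cap\Theta$, $\theta\in\Theta_0$, is finite.*
- *(II) For some analytic $\phi$ with $\phi'>0$ on $J$, the law $P_u$ depends only on the differences $\phi(u_j)-\phi(u_1)$. The null space of $\mathcal I_\theta$ is spanned by $1/\phi'(\theta)$, and $\mathcal I_\theta$ is bounded below on its orthogonal complement, uniformly on $\Theta_0$.*

*(c) In either case, $H(p_\theta,p_{\theta'})\asymp d_2(\theta',\theta)$ uniformly in $\theta,\theta'\in\Theta_0$.*

Thus repeated evaluation of $\theta$ cannot make the problem ill-posed on $\Theta_0$. Nor can it create a direction that is identified only at second order: every direction of zero information comes from an exact symmetry of the likelihood.

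**Theorem 4.3.** *Assume (4.3)–(4.5). For every $s>0$,*

$$\inf_{\widetilde\theta}\ \sup_{\theta\in\Theta_0}E_\theta\, d_2(\widetilde\theta,\theta)^2\asymp n^{-2s/(2s+d)}.$$

*The estimator of Section 2.2, computed over $\Theta_0$, satisfies $d_\infty(\widehat\theta,\theta)\le C\varepsilon_n$ with probability $1-O(n^{-1})$, uniformly on $\Theta_0$.*

### 4.3 Reduction to a Linear Problem

**Theorem 4.4.** *Assume (4.3), (4.4) and $s>d/2$.*

*(a) Under (4.5), the restriction of $\mathcal E_n$ to $\Theta_0$ is asymptotically equivalent to the following experiment. Observe $n_1=\lceil n/\log n\rceil$ clusters, compute $\widehat\theta$ from them, and then observe*

$$\mathcal I_{\widehat\theta}^{1/2}\theta^\sharp+(n-n_1)^{-1/2}B.\tag{4.1}$$

*Here $B$ is independent white noise on $L^2([0,1]^d)$, and $\theta^\sharp=\theta^\sharp(\theta,\widehat\theta)$ is any member of $[\theta]$ with $\|\theta^\sharp-\widehat\theta\|_\infty\le d_\infty(\widehat\theta,\theta)+n^{-1}$.*

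*(b) Under the constant-information condition (4.6), for any $q$ and $k$, the operator $\mathcal I$ is free of $\vartheta$. On all of $\Theta$, $\mathcal E_n$ is asymptotically equivalent to observing*

$$\mathcal I^{1/2}\vartheta+n^{-1/2}B,\tag{4.2}$$

*where $B$ is white noise on $L^2([0,1]^d;\mathbb R^q)\times\mathbb R^k$.*

### 4.4 Assumptions and Discussion

The integers $m,d,q,k$ are fixed, and all sample spaces are standard Borel.

**(4.3)** The density $f$ is known, and is bounded away from zero and infinity.

**(4.4)** There is a compact interval $J$, containing $[-1,1]$ in its interior, such that the laws $P_u$, $u\in U=J^{mq+k}$, are mutually absolutely continuous. Each $\ell(\omega,\cdot)$ extends holomorphically to one fixed complex neighborhood of $U$. It is bounded there by $M(\omega)$, where $\sup_{u\in U}\int M^r\,dP_u<\infty$ for every $r$.

**(4.5)** We have $q=1$ and $k=0$. For any $t\ne t'$ in $J$, there are an index $j$ and values of the other arguments for which $u_j=t$ and $u_j=t'$ give different laws. For any $t\in J$, there are an index $j$ and values of the other arguments for which the Fisher information for $u_j$ at $t$ is positive.

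**(4.6)** The map $u\mapsto P_u$ is one-to-one on $U$. The conditional Fisher information matrix for $u$ given $z$ is free of $u$, and its $\nu$-average is nonsingular.

Condition (4.5) concerns an oracle who knows $m-1$ of the arguments. It allows the $m\times m$ information matrix to be singular everywhere, as it is in (1.3).

## 5 CONCLUDING REMARKS

Under (4.3) and (4.4), the smoothness needed for a Gaussian description of (1.4) is set by the domain of $\theta$ and not by the size of the cluster. Under (4.5) as well, and away from constant functions, the model has at most one unidentified dimension and the usual $d$-dimensional rate.

The results have limits. The equivalences use the design density, and we make no claim about the cost of computing them or $\widehat\vartheta$. Growing $m$ and non-analytic likelihoods are not treated. Theorem 4.2 is specific to scalar functions: if the law depends on $|\theta(X_1)-\theta(X_2)|^2$ with $q\ge2$, every rigid motion is a symmetry.

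## REFERENCES

Alper, T. M. (1987). A classification of all order-preserving homeomorphism groups of the reals that satisfy finite uniqueness. *Journal of Mathematical Psychology*, 31, 135–154.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 181–237.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Annals of Statistics*, 30, 688–707.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 279–287.

Carroll, R. J., Hall, P., Apanasovich, T. V. and Lin, X. (2004). Histospline method in nonparametric regression models with application to clustered/longitudinal data. *Statistica Sinica*, 14, 649–674.

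Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. *Econometrica*, 82, 785–809.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2494–2524.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 167–214.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, 11, 1–36. arXiv:2412.14800.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland, Amsterdam.

Jirak, M., Meister, A. and Rohde, A. Asymptotic equivalence for nonparametric additive regression. Preprint.

Lin, X. and Carroll, R. J. (2006). Semiparametric estimation in general repeated measures problems. *Journal of the Royal Statistical Society, Series B*, 68, 69–88.

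Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Annals of Statistics*, 39, 1471–1495.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 2399–2430.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, 1, 101–170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics*, 36, 1957–1982.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 240–243.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika*, 90, 43–52.

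Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## Appendix: Technical Arguments

Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$ or on the parameter. We use three standard facts about experiments; see Torgersen (1991) and Nussbaum (1996).

**(F1)** The distance $\Delta$ is the supremum of its values over finite subsets of the parameter set. It is unchanged by passage to a sufficient statistic, and does not increase when the same independent experiment is adjoined to both sides. For dominated experiments on standard Borel spaces, it can be computed using Markov kernels.

**(F2)** A Gaussian shift experiment with unit noise is determined, up to equivalence, by the inner products of the differences of its means. Moving every mean by at most $\delta$ costs at most $\delta$ in $\Delta$.

**(F3)** Suppose a first-stage experiment yields a finite-valued $\widehat\vartheta$ such that $\vartheta\in\mathcal N(\widehat\vartheta)$ with probability at least $1-\delta$. Suppose that, for each value $\vartheta_0$, two second-stage experiments are within $\delta$ of each other on $\mathcal N(\vartheta_0)$. Then the combined experiments are within $2\delta$. Indeed, one applies to the second stage the kernel belonging to $\widehat\vartheta$.

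### A.1 Binning the Response and the Covariates

Shrink the neighborhood in (4.4) to a bounded convex open set $\Omega$. Consider the real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real at real points. It contains $a(\omega)=\ell(\omega,\cdot)$, with norm $|a(\omega)|\lesssim M(\omega)$.

Let $\mathbb H$ be the closed span of the support of the law of $a$ under $\mu$. After discarding a null set, $a(\omega)\in\mathbb H$. Evaluation at a real point $u$ is represented by a vector $e(u)\in\mathbb H$, which is infinitely differentiable in $u$ by Cauchy's estimates. Thus $\ell(\omega,u)=\langle a(\omega),e(u)\rangle$.

**Lemma A.1.** *There are events $A_1,\ldots,A_N$ such that $\pi_r(u)=\int_{A_r}\exp(\ell)\,d\mu$ and $\widetilde\pi_r(u)=\int_{A_r}\exp(\ell/2)\,d\mu$ are analytic near $U$ and, for $u,u'\in U$,*

$$|e(u)-e(u')|\asymp|\pi(u)-\pi(u')|\asymp|\widetilde\pi(u)-\widetilde\pi(u')|\asymp H(P_u,P_{u'}).$$

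*Proof.* For $b\in\mathbb H$ put $b^*(u,u')=b(u)-b(u')$, and fix a point of $U^2$. The ring of holomorphic germs at this point is Noetherian (Hörmander, 1990, Chapter 6). Hence the ideal generated by all the $b^*$ is generated by finitely many of them, $b_1^*,\ldots,b_N^*$.

It follows that $\mathbb H$ is the union over integers $i\ge1$ of the closed, convex, symmetric sets

$$\Big\{b:\ |b^*|\le i\sum_r|b_r^*|\ \text{ on the part of $U^2$ within distance $1/i$ of the point}\Big\}.$$

By Baire's theorem, one of these sets contains a ball about zero. Cover $U^2$ by finitely many of the resulting neighborhoods and pool their generators. This gives

$$|e(u)-e(u')|\le C_0\sum_{r=1}^N|\langle b_r,e(u)-e(u')\rangle|\qquad\text{on }U^2.\tag{A.1}$$

Inequality (A.1) remains true, with constant $2C_0$, if each $b_r$ is moved by at most $1/(2NC_0)$. We may therefore take the $b_r$ to be finite linear combinations of support points. After enlarging $N$ and $C_0$, we may take them to be support points. Let $A_r=\{|a-b_r|\le1/(2NC_0)\}$. These events have positive measure, and $a$ is bounded on them, so $\pi$ and $\widetilde\pi$ are analytic.

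By the mean value theorem for the exponential function,

$$\pi_r(u)-\pi_r(u')=\int_{A_r}w(\omega)\langle a(\omega),e(u)-e(u')\rangle\,d\mu,$$

where $w$ lies between two positive constants. The $w$-weighted mean of $a$ over $A_r$ is within $1/(2NC_0)$ of $b_r$. The perturbed form of (A.1) therefore gives $|e(u)-e(u')|\lesssim|\pi(u)-\pi(u')|$. The same argument applies to $\widetilde\pi$.

The increments of $\pi$ and $\widetilde\pi$ are $\lesssim H(P_u,P_{u'})$ by the Cauchy–Schwarz inequality. Finally,

$$H^2(P_u,P_{u'})\le\tfrac14\int\langle a,e(u)-e(u')\rangle^2\,d(P_u+P_{u'})\lesssim|e(u)-e(u')|^2.\qquad\square$$

**Lemma A.2.** *(a) If $F$ is an infinitely differentiable map from a neighborhood of $U$ to a Hilbert space, then $\|D_{\mathbf l}(F\circ u_\vartheta)\|_\infty\lesssim2^{-s|\mathbf l|}$ on $\Theta$.*

*(b) In each of $\mathcal E_n$ and $\mathcal G_n$ there is a finite-valued estimator such that, with probability $1-O(n^{-1})$,*

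$$\|e\circ u_{\widehat\vartheta}-e\circ u_\vartheta\|_\infty\lesssim\varepsilon_n.$$

*In $\mathcal E_n$ it is the estimator of Section 2.2.*

*Proof.* (a) Cut off $F$ smoothly outside $U$ and expand it in a Fourier series. The coefficients decay faster than any power of the frequency. After composition with $u_\vartheta$, each term is a multiple of $\prod_j\exp\{{\rm i}\lambda_j^{\rm T}\theta(x_j)\}$. The $j$th factor has Hölder norm $\lesssim(1+|\lambda_j|)^{\lceil s\rceil}$. Apply $\|D_lh\|_\infty\lesssim2^{-sl}\|h\|_{C^s}$ to each factor and sum.

(b) The measure in braces in (2.3) has expectation $G_{\vartheta,r}(x)\,dx$. By (a), the bias of $\widehat G$ is $\lesssim L^{m-1}2^{-sL}$. The operator in (2.3) is a signed sum of $O(L^m)$ projections $Q_{\mathbf l}$, each with at most $2^{dL}$ bins. By Bernstein's inequality and a union bound, all their stochastic errors are $\lesssim(2^{dL}\log n/n)^{1/2}$ in the supremum norm, with probability $1-O(n^{-1})$.

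Hence $\|\widehat G-G_\vartheta\|_\infty\lesssim\varepsilon_n$, and the same bound holds for $G_{\widehat\vartheta}-G_\vartheta$. Lemma A.1 gives the claim.

In $\mathcal G_n$, integrate $I(\omega\in A_r)/(2f^{1/2})$ against $W$ in the variable $\omega$. This yields $\widetilde\pi_r\circ u_\vartheta$ plus white noise of intensity $O(n^{-1})$. The same argument applies, with Gaussian tail bounds. $\square$

### A.2 A Local Equivalence Bound

**Lemma A.3.** *Let $V=\sum_{i=1}^n\zeta_i\zeta_i^{\rm T}$, where $n\ge3$ and the $\zeta_i$ are independent vectors with $|\zeta_i|\le1$. Put $V_*=EV$. Suppose $\overline V$ is nonrandom and positive semidefinite, with $(1-\rho)\overline V\preceq V_*\preceq(1+\rho)\overline V$ for some $\rho\le1/2$. Then, for every vector $v$ and an absolute constant $C$,*

$$\{E|(V^{1/2}-\overline V^{1/2})v|^2\}^{1/2}\le C\log n\,\big(|v|+\rho|\overline V^{1/2}v|\big).$$

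*Proof.* For positive semidefinite $S$ and $S'$, we have $S^{1/2}-S'^{1/2}=(2/\pi)\int_0^\infty R_t\,dt$, where

$$R_t=S(S+t^2)^{-1}-S'(S'+t^2)^{-1}=t^2(S+t^2)^{-1}(S-S')(S'+t^2)^{-1}.$$

The first expression shows that $\|R_t\|\le1$, so the integral over $t\le1$ contributes at most $|v|$. Put $b(t)=\min(t^{-1},n^{1/2}t^{-2})$. Since $\|V_*\|\le n$, we have $\|V_*^{1/2}(V_*+t^2)^{-1}\|\le b(t)$.

For $(S,S')=(V,V_*)$, put $w=(V_*+t^2)^{-1}v$. By independence,

$$E|R_tv|^2\le E|(V-V_*)w|^2\le\sum_iE|\zeta_i|^2(\zeta_i^{\rm T}w)^2\le w^{\rm T}V_*w\le b(t)^2|v|^2.$$

For $(S,S')=(V_*,\overline V)$, the hypothesis gives $V_*-\overline V=V_*^{1/2}F\,\overline V^{1/2}$ with $\|F\|\le2\rho$. Hence $|R_tv|\le2\rho\,b(t)|\overline V^{1/2}v|$.

Minkowski's inequality and $\int_1^\infty b(t)\,dt\lesssim\log n$ complete the proof. $\square$

**Proposition A.4.** *Let $P$ be a probability measure, and let $\Phi$ be a measurable map into a separable Hilbert space with $|\Phi|\le1$ and $\int\Phi\,dP=0$. Let $v$ range over a set on which $|v|\le\kappa$ and $g_v=\langle v,\Phi\rangle$ satisfies $\|g_v\|_\infty\le\rho\le1/2$. Then, for $n\geq3$, the Le Cam distance between $n$ independent observations from $(1+g_v)P$ and the observation $n^{1/2}g_v+B$ on $L^2(P)$ is at most*

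$$C(\log n)^{5/2}\big(\kappa+n^{1/2}\rho^2+n^{-1/2}\big),$$

*where $C$ is absolute.*

*Proof.* We may assume that $n$ is large and $\rho\le n^{-1/4}$, since otherwise the bound is trivial. By (F1) we may take the parameter set finite. Projecting $\Phi$ on its span, we may then assume $\Phi\in\mathbb R^D$. Put $\Sigma=\int\Phi\Phi^{\rm T}dP$.

*Step 1: extracting a binary response.* A block of level $r$ is a vector of $2^r$ points with density $1+\bar g$ relative to $P^{\otimes2^r}$, where $\bar g$ is the average of $g_v$ over the points. Let $\mathcal F_r$ consist of $n$ independent blocks of level $r$. Thus $\mathcal F_0$ is the original sample.

Given a block of level $r-1$, generate $2^{r-1}$ further points from $P$ and a fair sign $\sigma$. Place the new points on the right if $\sigma=1$, and on the left otherwise. The old block can be recovered, so the experiment is unchanged. The enlarged block and the sign have joint density

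$$1+\bar g+\sigma\delta,\qquad\delta=v^{\rm T}\xi,\tag{A.2}$$

where $\xi$ is half the difference between the averages of $\Phi$ over the left and right halves. We have $|\xi|\le1$ and $|\delta|\le\rho$. Under $P^{\otimes2^r}$, $E\xi\xi^{\rm T}=2^{-r}\Sigma$.

*Step 2: replacing the sign by a path.* Take a block of level $r$. Given the block, let $T$ be a Brownian motion started at zero, with drift $\delta$ until its exit time $\tau$ from $(-1,1)$ and no drift afterwards. Relative to $P^{\otimes2^r}$ and Wiener measure, the density is

$$(1+\bar g)\exp(\delta T_\tau-\delta^2\tau/2).$$

This differs from $1+\bar g+\delta T_\tau\ge1/2$ by $O\{\rho^2(1+\tau)\}$. The squared Hellinger distance between the two is therefore $O(\rho^4)$. Under the second density, the block and $T_\tau$ are sufficient and have the law (A.2). Hence, if $\mathcal B_r$ consists of $n$ independent blocks with their paths,

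$$\Delta(\mathcal F_{r-1},\mathcal B_r)\lesssim n^{1/2}\rho^2.\tag{A.3}$$

*Step 3: rotating the paths.* Adjoin $D$ independent standard Brownian motions, and call the resulting $(n+D)$-dimensional process $\mathbf T$. Its drift at time $t$ is a linear function of $v$ with Gram matrix

$$V_t=\sum_{i=1}^n\xi_i\xi_i^{\rm T}I(\tau_i\ge t).$$

There is thus an orthogonal matrix $O_t$ that maps this drift to $(0,V_t^{1/2}v)$ for all $v$ at once. By Gram–Schmidt, it can be chosen as a measurable function of the blocks and the set $\{i:\tau_i\ge t\}$.

Put $\mathbf U_t=\int_0^tO_{t'}\,d\mathbf T_{t'}$. The matrix changes only at the $n$ exit times. Inverting it between successive exits recovers $\mathbf T$ from $\mathbf U$ and the blocks, so no information is lost. By Lévy's characterization, $\mathbf U$ is a Brownian motion with drift $(0,V_t^{1/2}v)$.

Let $S(t)$ be the probability that standard Brownian motion has not left $(-1,1)$ by time $t$. Then $\int_0^\infty S=1$ and $S(t)\lesssim \exp(-t)$. Put $\overline V_t=n2^{-r}S(t)\Sigma$.

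If $\mathbf U$ had the nonrandom drift $(0,\overline V_t^{1/2}v)$, it would be independent of the blocks. By (F2) it would be equivalent to the Gaussian shift $\mathcal H_r$ with mean $(n2^{-r}\Sigma)^{1/2}v$. By Girsanov's theorem, applied on bounded time intervals that increase to $[0,\infty)$, the Kullback–Leibler divergence of the true law from this one is at most

$$\tfrac12\int_0^\infty E|(V_t^{1/2}-\overline V_t^{1/2})v|^2\,dt.\tag{A.4}$$

The expectation is taken in $\mathcal B_r$, where the summands of $V_t$ are independent.

Under drift $\delta$, the probability that $\tau\ge t$ lies between $\exp(-\rho-\rho^2t/2)S(t)$ and $\exp(\rho)S(t)$. Also $|\bar g|\le\rho$. For $t\le2\log n$, therefore,

$$(1-C\rho)\overline V_t\preceq EV_t\preceq(1+C\rho)\overline V_t.$$

Since $v^{\rm T}\overline V_tv\le n\rho^2$, Lemma A.3 bounds the integrand in (A.4) by a multiple of $(\log n)^2(\kappa^2+n\rho^4)$. For $t>2\log n$, the integrand is at most $2v^{\rm T}(EV_t+\overline V_t)v\lesssim nS(t)$, which integrates to $O(n^{-1})$. Pinsker's inequality and (A.3) give

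$$\Delta(\mathcal F_{r-1},\mathcal F_r\otimes\mathcal H_r)\lesssim(\log n)^{3/2}\big(\kappa+n^{1/2}\rho^2+n^{-1/2}\big).$$

*Step 4: iteration.* Apply this bound for $r=1,\ldots,r_0$, where $r_0=\lceil2\log_2n\rceil$. A block of level $r_0$ has $\chi^2$-divergence at most $2^{-r_0}\le n^{-2}$ from $P^{\otimes2^{r_0}}$. Hence $\mathcal F_{r_0}$ is within $O(n^{-1/2})$ of an uninformative experiment.

The product of $\mathcal H_1,\ldots,\mathcal H_{r_0}$ is a Gaussian shift with information matrix $n(1-2^{-r_0})\Sigma$. By (F2), it is within $O(n^{-1/2})$ of the target. $\square$

### A.3 Proof of Theorem 4.1

*Part (a).* Fix $\vartheta_0$, and write $p_0$ and $E_0$ for its density and expectation. Put $F=e\circ u_\vartheta-e\circ u_{\vartheta_0}$, and let $\mathcal N(\vartheta_0)$ be the set of $\vartheta\in\Theta$ with $\|F\|_\infty\le C\varepsilon_n$. The loglikelihood ratio is $g=\langle a(\omega),F(x)\rangle$.

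Choose $b$ and $\gamma>0$ with $d/2<b<(1-\gamma)s$. The $D_{\mathbf l}$ are uniformly bounded in the supremum norm, so Lemma A.2(a) gives, on $\mathcal N(\vartheta_0)$,

$$\|D_{\mathbf l}F\|_\infty\lesssim\min(\varepsilon_n,2^{-s|\mathbf l|})\le\varepsilon_n^\gamma\,2^{-(1-\gamma)s|\mathbf l|}.$$

Let $(\psi_{\mathbf li})_i$ be an orthonormal basis of the range of $D_{\mathbf l}$. Comparison with the kernel of $Q_{\mathbf l}$ gives $\sum_i\psi_{\mathbf li}^2\lesssim2^{d|\mathbf l|}$. Define the $\mathbb H$-valued sequences

$$\Phi_0=\big(2^{-b|\mathbf l|}\psi_{\mathbf li}(x)\,a(\omega)\big)_{\mathbf l,i},\qquad v_0=\Big(2^{b|\mathbf l|}\int\psi_{\mathbf li}F\Big)_{\mathbf l,i}.$$

Then $g=\langle v_0,\Phi_0\rangle$, with $|\Phi_0|\lesssim|a|$ and $|v_0|\lesssim\varepsilon_n^\gamma$.

For a small $\eta>0$ let $A=\{|a|\le n^\eta\}$. By (4.3) and (4.4), $A^c$ has probability $O(n^{-4})$ uniformly on $\Theta$. Put $\widetilde g=gI_A-E_0(gI_A)$. After centering and rescaling $\Phi_0I_A$, Proposition A.4 applies to $\widetilde g$ with

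$$\kappa\lesssim n^\eta\varepsilon_n^\gamma,\qquad\rho\asymp n^\eta\varepsilon_n.$$

Since $E_0[\{\exp(g)-1\}I_A]=O(n^{-4})$, we have $E_0(gI_A)=O(\rho^2+n^{-4})$. Taylor expansion on $A$, and the probability bound on $A^c$, give

$$\|p_\vartheta^{1/2}-(1+\widetilde g/2)\,p_0^{1/2}\|_2\lesssim\rho^2+n^{-2}.$$

The same holds with $(1+\widetilde g)^{1/2}$ in place of $1+\widetilde g/2$. On $\mathcal N(\vartheta_0)$, therefore, $\mathcal E_n$ and $\mathcal G_n$ are within $O(n^{1/2}\rho^2+n^{-1})$ of the two experiments in Proposition A.4.

Because $s>d/2$, the quantity $n^{1/2}\varepsilon_n^2$ decays like a power of $n$. For small $\eta$, the restrictions of $\mathcal E_n$ and $\mathcal G_n$ to $\mathcal N(\vartheta_0)$ are thus within $O(n^{-c})$, uniformly in $\vartheta_0$.

Write $n=n'+n''$ with $|n'-n''|\le1$. Apply (F3) twice, using Lemma A.2(b) first in $\mathcal E_{n'}$ and then in $\mathcal G_{n''}$. This shows that

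$$\mathcal E_{n'}\otimes\mathcal E_{n''},\qquad\mathcal E_{n'}\otimes\mathcal G_{n''},\qquad\mathcal G_{n'}\otimes\mathcal G_{n''}$$

are within $O(n^{-c})$ of one another. The last is equivalent to $\mathcal G_n$.

*Part (b).* By Lemma A.1, some $\widetilde\pi_r$ has a partial derivative, with respect to a coordinate of some $u_j$, that is not identically zero. After relabeling, this is the first coordinate of $u_1$. By analyticity, the derivative is nonzero at points $u^0=(u_1^0,\ldots,u_m^0,\alpha^0)$ arbitrarily near zero.

Fix disjoint closed cubes $C_1,\ldots,C_m$ in $[0,1]^d$. For small enough $u^0$, there is a smooth $\theta_0$ that equals $u_j^0$ on $C_j$ and satisfies the constraints of $\Theta$ strictly. Fix $\alpha=\alpha^0$.

Divide $C_1$ into $K$ congruent cubes, where $K$ is odd and $n/K\to t^2$ for a small fixed $t>0$. For $\sigma\in\{-1,1\}^K$, add $bK^{-1/2}\sum_c\sigma_c\varphi_c$ to the first coordinate of $\theta_0$. Here $\varphi_c$ is a fixed smooth nonnegative bump of height one, rescaled to cube $c$. Since $s\le d/2$, these parameters belong to $\Theta$ for a small fixed $b>0$.

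Give $\sigma$ the uniform prior. A decision $\widehat\sigma\in\{-1,1\}^K$ succeeds if $\sum_c\sigma_c\widehat\sigma_c>0$. The constants below do not depend on $t$.

In $\mathcal G_n$, integrate $I(\omega\in A_r)/(2f^{1/2})$ against $W$ over the set where $x_1$ lies in cube $c$ and $x_j\in C_j$ for $j\ge2$. Subtract the mean under $\theta_0$. Given $\sigma$, these statistics are independent and Normal, with standard deviations $O\{(nK)^{-1/2}\}$. Up to a known common sign, their means have signs $\sigma_c$ and size $\asymp K^{-3/2}$. So each $\sigma_c$ is guessed correctly, independently, with probability at least $\frac12+ctK^{-1/2}$. By the central limit theorem, the success probability is at least $\frac12+c't$ for large $n$.

In $\mathcal E_n$, fix any decision rule. Let $\mathcal S$ be the set of cubes containing a design point, so that $|\mathcal S|\le mn\le K/2$. Let $\mathbb Q$ be the joint law of $\sigma$, the data and the decision. Let $\mathbb Q_0$ be the corresponding law when the data come from $\theta_0$, independently of $\sigma$. By Lemma A.1, $H(\mathbb Q,\mathbb Q_0)\lesssim(n/K)^{1/2}\lesssim t$.

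Under both laws, the signs outside $\mathcal S$ are independent and fair given everything else. Averaging over them gives a conditional success probability $\frac12+\chi$, where

$$|\chi|\le\tfrac12,\qquad|\chi|\lesssim K^{-1/2}\Big(1+\Big|\sum_{c\in\mathcal S}\sigma_c\widehat\sigma_c\Big|\Big).$$

Under $\mathbb Q_0$, the variable $\chi$ has mean zero and second moment $O(t^2)$. Consequently

$$|E_{\mathbb Q}\chi|\le2H(\mathbb Q,\mathbb Q_0)(E_{\mathbb Q_0}\chi^2)^{1/2}+H^2(\mathbb Q,\mathbb Q_0)\lesssim t^2.$$

The optimal success probabilities differ by at least $c't-Ct^2$, which is positive for small $t$. This difference is a lower bound for $\Delta(\mathcal E_n,\mathcal G_n)$. $\square$

### A.4 Proof of Theorem 4.2

By (4.4), the map $u\mapsto\exp(\ell/2)$ is smooth into $L^2(\mu)$. Lemma A.1 therefore implies that the Fisher information at $u$ in a direction $b$ pointing into $U$ is $\asymp|\sum_jb_j\partial_j\pi(u)|^2$. Hence (4.5) holds with $\pi(u)$ in place of $P_u$, and with $\partial_j\pi\ne0$ in place of positive information.

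Analyticity has two consequences that we use repeatedly. The other arguments in (4.5) can be chosen from any nondegenerate subinterval of $J$. Also,

$$\pi\text{ is not constant on }J_1^m\text{ for any nondegenerate interval }J_1\subset J.\tag{A.5}$$

*Part (a).* Let $\theta'\in[\theta]$. Then $G_{\theta'}=G_\theta$ everywhere, and $\theta'$ is nonconstant by (A.5).

Suppose $\theta(x)=\theta(x')$. Then $\pi$ is unchanged when $\theta'(x)$ is replaced by $\theta'(x')$ in any one argument, the others being arbitrary in the range of $\theta'$. By (4.5), $\theta'(x)=\theta'(x')$. The converse follows by symmetry. So $\theta'=h\circ\theta$ for a bijection $h$ between the two ranges, which is continuous by compactness, and

$$\pi\{h(u_1),\ldots,h(u_m)\}=\pi(u_1,\ldots,u_m)\tag{A.6}$$

whenever all $u_j$ are in the range of $\theta$.

Given $t$ in this range, choose $j$, $r$ and the other arguments so that $\partial_j\pi_r\ne0$ at the point on the left of (A.6) with $u_j=t$. The inverse function theorem shows that $h$ extends analytically to a neighborhood of $t$. The same applies to $h^{-1}$. So $h$ is analytic and strictly monotone, and (A.6) persists on a neighborhood of the range.

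Suppose $h$ is increasing, fixes a point $t$ of the range, and is not the identity. The fixed point is isolated. Both ranges contain a short interval $J_1$ with endpoint $t$, and one of $h$ and $h^{-1}$ maps $J_1$ into itself with all orbits converging to $t$. Iterating (A.6) gives $\pi=\pi(t,\ldots,t)$ on $J_1^m$, contrary to (A.5).

Among any three members of $[\theta]$, two are related by an increasing map. If these two agree at a point, they are therefore equal.

*Part (b).* Let $\theta$ be continuous and nonconstant, with values in $[-1,1]$. Define

$$\mathcal A_\theta\delta(x)=\sum_j\partial_j\pi\{u_\theta(x)\}\,\delta(x_j).$$

Then $\langle\delta,\mathcal I_\theta\delta\rangle\asymp\|\mathcal A_\theta\delta\|_2^2$. Moreover, for $x\in[0,1]^d$,

$$\mathcal A_\theta^*\mathcal A_\theta\delta(x)=\eta\{\theta(x)\}\delta(x)+\int\zeta\{\theta(x),\theta(x')\}\,\delta(x')\,dx'.\tag{A.7}$$

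Here $\eta(t)$ is the sum over $j$ of the integral of $|\partial_j\pi|^2$, with $t$ in argument $j$ and $\theta(x_i)$ in the others. Similarly, $\zeta(t,t')$ is the sum over $j\ne j'$ of the integral of $\partial_j\pi^{\rm T}\partial_{j'}\pi$, with $t$ and $t'$ in arguments $j$ and $j'$. Both functions are analytic, and $\eta>0$ on $J$ by (4.5).

Operator (A.7) is thus an invertible operator plus a compact one. It is therefore bounded below on the orthogonal complement of its null space.

If $\delta$ is in the null space, solving (A.7) for $\delta(x)$ shows that $\delta=w\circ\theta$ with $w$ analytic on $J$. The equation $\mathcal A_\theta\delta=0$ and analytic continuation then give

$$\sum_jw(u_j)\,\partial_j\pi(u)=0\qquad\text{on }J^m.\tag{A.8}$$

Conversely, every analytic solution of (A.8) gives an element of the null space. Equation (A.8) does not involve $\theta$.

A nonzero solution $w$ has no zero in $J$. To see this, suppose $w(t)=0$. After changing the sign of $w$ if necessary, the flow of $w$ contracts a short interval $J_1$ with endpoint $t$ to the point $t$. By (A.8), $\pi$ is constant when all its arguments follow this flow. Hence $\pi$ is constant on $J_1^m$, contrary to (A.5).

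Two independent solutions would have a nonzero linear combination vanishing at a point. So the solution space has dimension zero or one.

If the dimension is one, take $w>0$ and $\phi'=1/w$. In the coordinates $\phi(u_j)$, equation (A.8) says that $\pi$ is constant in the direction $(1,\ldots,1)$. By Lemma A.1 so is $P_u$, which is the representation in (II). Conversely, that representation makes $1/\phi'$ a solution of (A.8).

In either case, (A.7) plus the projection on its null space is invertible and depends continuously on $\theta$ in the supremum norm. Compactness of $\Theta_0$ gives the uniform bounds in (I) and (II). For $\theta\in\Theta_0$ and bounded $\delta$ orthogonal to the null space, we have in fact

$$\|\delta\|_p\lesssim\|\mathcal A_\theta\delta\|_p,\qquad p\in\{2,\infty\},\tag{A.9}$$

because (A.7) gives $\|\delta\|_\infty\lesssim\|\mathcal A_\theta\delta\|_\infty+\|\delta\|_2$. Taylor's theorem gives

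$$\|G_{\theta+\delta}-G_\theta-\mathcal A_\theta\delta\|_p\lesssim\|\delta\|_\infty\|\delta\|_p.\tag{A.10}$$

If the dimension is zero, $\mathcal A$ is bounded below at every member of the compact set $[\theta]\cap\Theta$. By (A.10) every member is isolated, so the set is finite.

*Part (c).* Lemma A.1 and (4.3) give $H(p_\theta,p_{\theta'})\asymp\|G_\theta-G_{\theta'}\|_2$. It therefore suffices to prove

$$\|G_\theta-G_{\theta'}\|_p\asymp d_p(\theta',\theta),\qquad\theta,\theta'\in\Theta_0,\quad p\in\{2,\infty\}.\tag{A.11}$$

The upper bound holds because $\pi$ is Lipschitz. If the lower bound fails, there are $\theta_i,\theta_i'\in\Theta_0$ for which the ratio of the left side to the right side tends to zero. Pass to uniform limits $\theta$ and $\theta'$. These have the same law, so $\theta'=h\circ\theta$ as in part (a).

Since (A.6) holds on a neighborhood of the range of $\theta$, the function $\theta_i''=h\circ\theta_i$ belongs to $[\theta_i]$ for large $i$. Also $\delta_i=\theta_i''-\theta_i'\to0$ uniformly.

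In case (II), replace $\theta_i''$ by $\phi^{-1}(\phi\circ\theta_i''+c_i)$, which is still in $[\theta_i]$. By the intermediate value theorem, some $c_i$ with $|c_i|\le\|\phi\circ\theta_i''-\phi\circ\theta_i'\|_\infty$ makes $\delta_i$ orthogonal to $1/\phi'(\theta_i')$.

In both cases, (A.9) and (A.10) at $\theta_i'$ now give

$$\|G_{\theta_i}-G_{\theta_i'}\|_p\gtrsim\|\delta_i\|_p\ge d_p(\theta_i',\theta_i),$$

a contradiction. $\square$

### A.5 Proof of Theorem 4.3

The supremum norm bound follows from (A.11), Lemma A.1 and Lemma A.2, whose proof applies unchanged to $\Theta_0$.

Hellinger distance is bounded by a multiple of $\|\theta-\theta'\|_\infty$. The model therefore has Hellinger entropy $O(\epsilon^{-d/s})$ at radius $\epsilon$. Any class with this entropy admits an estimator, taking values in the class, with squared Hellinger risk $O(n^{-2s/(2s+d)})$ (Birgé, 1983). Theorem 4.2(c) turns this into the upper bound.

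For the lower bound, take $\theta_0$ satisfying the constraints of $\Theta_0$ strictly. Put $\theta_\sigma=\theta_0+bh^s\sum_c\sigma_c\varphi_c$, where the $\varphi_c$ are smooth bumps of integral zero on bins of side $h\asymp n^{-1/(2s+d)}$. For small $b$ and large $n$, these functions lie in $\Theta_0$.

Any null function of $\mathcal A_{\theta_0}$ is continuous, so the projection of $\theta_\sigma-\theta_{\sigma'}$ on the null space is $o(\|\theta_\sigma-\theta_{\sigma'}\|_2)$. Linearizing at $\theta_0$ and using (A.9), we obtain

$$H^2(p_{\theta_\sigma},p_{\theta_{\sigma'}})\asymp b^2h^{2s+d}\,\#\{c:\sigma_c\ne\sigma_c'\}.$$

Assouad's lemma gives squared Hellinger risk $\gtrsim h^{2s}$. Any estimator $\widetilde\theta$ can be truncated to $J$ without increasing $d_2$, and then $H(p_{\widetilde\theta},p_\theta)\lesssim d_2(\widetilde\theta,\theta)$. The lower bound follows. $\square$

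### A.6 Proof of Theorem 4.4

By (4.4), the second derivatives of $u\mapsto\exp(\ell/2)$ are bounded in $L^2(\mu)$ on $U$. Suppose $\vartheta$ takes its values in $J$ and $\|\vartheta-\vartheta_0\|_\infty\le r_n=o(n^{-1/4})$. Then $2p_\vartheta^{1/2}$ differs from its linearization at $\vartheta_0$ by $O(r_n^2)=o(n^{-1/2})$ in $L^2$. The linear term has Gram form (2.2). By (F2), uniformly in $\vartheta_0$,

$$\mathcal G_n\text{ is equivalent on this ball, up to }o(1),\text{ to observing }\mathcal I_{\vartheta_0}^{1/2}\vartheta+n^{-1/2}B.\tag{A.12}$$

*Part (a).* By Theorem 4.1, the last $n-n_1$ clusters can be replaced by $\mathcal G_{n-n_1}$, whose law is the same at $\theta$ and $\theta^\sharp$. By Theorem 4.3, with probability tending to one uniformly on $\Theta_0$,

$$\|\theta^\sharp-\widehat\theta\|_\infty\lesssim\varepsilon_{n_1}=o(n^{-1/4}).$$

Apply (A.12) and (F3).

*Part (b).* By (4.3) and (4.6), the operator $\mathcal I$ is free of $\vartheta$ and bounded below. Injectivity, nonsingular information and compactness give $H(P_u,P_{u'})\asymp|u-u'|$ on $U$. The estimator of Lemma A.2 in $\mathcal G_n$ is therefore within $O(\varepsilon_n)$ of $\vartheta$ in the supremum norm, with probability tending to one.

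Applying $\mathcal I^{-1/2}$ to (4.2) gives $\vartheta$ plus Gaussian noise whose covariance operator is $O(n^{-1})$. Projecting the function component by $Q_L$, and rounding to a finite net of $\Theta$, gives an estimator of the same accuracy.

Split each experiment into two halves, and use (A.12) and (F3) twice, as in Section A.3. This shows that $\mathcal G_n$ and (4.2) are asymptotically equivalent on $\Theta$. Theorem 4.1 completes the proof. $\square$
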